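# How Much of a Symbolic Stream Can Survive Annihilation? Undecidability and Memory Lower Bounds at Markov Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic annihilator erases symbols from the output of a probabilistic finite state automaton (PFSA) so that the remaining symbols form white noise. We study the largest fraction of the stream that any such device can retain. For Markov patterns of order one, this rate has a closed formula and is attained with one memory state per symbol. We show that both facts fail at order two, even when all transition probabilities are positive. It is undecidable whether the rate reaches the elementary bound set by the rarest symbol. This holds for order two over 156 symbols and for order 32 over two symbols, with or without lookahead. Moreover, for every small fixed $\varepsilon$ and infinitely many $k$, some order-two pattern over $k$ symbols requires $k^{\Omega(\varepsilon^{-1/8})}$ memory states to reach a $1-\varepsilon$ fraction of the optimal rate. The rate without lookahead can nevertheless be approximated to any accuracy.

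## I. Introduction and Motivation

This paper determines limits on the efficiency of whitening a symbolic stream by selective erasure.

Chattopadhyay, Wen and Ray [1] introduced this operation for pattern classification. They run the group inverse of a PFSA pattern alongside the sensed stream and keep a symbol when the two agree. If the stream comes from the pattern, the correctly synchronized copy of the inverse outputs white noise. The cost is a shorter stream. The retained fraction is $\sum_i\wp_i\mathscr H_i$, where $\wp$ is the stationary state distribution and $\mathscr H_i$ is the harmonic mean of the symbol probabilities at state $i$. Their performance coefficient $\beta$ is inversely proportional to this fraction. An analogous quantity, the annihilation efficiency, governs convergence in data smashing [2].

The fraction obtained in [1] never exceeds $1/|\Sigma|$, and other erasure rules can do much better. This raises the following problem:

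*Given a pattern, what is the largest fraction of its stream that can be kept as white noise, and how much memory is needed to keep nearly that much?*

One upper bound is immediate. White noise uses all symbols equally often, so the retained fraction is at most $|\Sigma|$ times the frequency of the rarest symbol. We prove the following for patterns with positive probabilities.

1. At Markov order one, the optimal rate has a closed formula and is attained with $|\Sigma|$ states. It can exceed the rate of [1] by an arbitrarily large factor (Proposition 2).
2. At order two over 156 symbols, no algorithm decides whether the rarest-symbol bound is reached. The same holds for binary patterns of order 32 (Propositions 4 and 5).
3. At order two over growing alphabets, no fixed polynomial in the size of the pattern bounds the memory needed for all constant-factor approximations of the optimal rate (Proposition 6).

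We require only that an annihilator whiten its own pattern. Our upper bounds on rate and lower bounds on memory therefore also cover annihilators that must reject other sources. We make no claim that the rate-optimal annihilators constructed here have that further property.

Section II gives definitions and related work, and Section III treats order one. Section IV represents the scores of an arbitrary probabilistic automaton inside an order-two pattern. Sections V and VI derive the undecidability and memory results. Section VII interprets them, and Section VIII concludes.

## II. Preliminary Concepts and Related Work

**Definition 1 (Pattern).** A pattern $G$ is an irreducible PFSA over an alphabet $\Sigma$ of size $k$, with a given initial state and with every symbol having positive probability at every state. It has *order* $d$ if its state is the string of the last $d$ symbols. Its stream is $X_1X_2\cdots$, and $\varphi_\sigma$ is the limiting frequency of the symbol $\sigma$.

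**Definition 2 (Annihilator).** An annihilator for $G$ is a sequence of finite randomized stopping times $\tau_1<\tau_2<\cdots$ such that $X_{\tau_1},X_{\tau_2},\dots$ are independent and uniform on $\Sigma$. Its *rate* is
$$\limsup_{L\to\infty} L/\mathbb E\tau_L .$$
The supremum of these rates is $\rho(G)$. An annihilator *has $S$ states* if it is implemented by an $S$-state machine that draws its keep-or-erase decision and its next state from a law depending only on its current state and the current symbol.

**Definition 3 (Lookahead).** Let $\bar\rho(G)$ be the same supremum over a larger class of selections. The times $\tau_j$ may depend on the entire stream. The selected sequence need only be almost surely normal, meaning that every word $w$ has frequency $k^{-|w|}$.

Put $\rho_0(G)=k\min_\sigma\varphi_\sigma$. Counting the rarest symbol gives $\liminf\tau_L/L\ge1/\rho_0(G)$ almost surely. By Fatou's lemma,
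$$\rho(G)\le\bar\rho(G)\le\rho_0(G).\tag{1}$$
For a pattern with rational probabilities, $\rho_0(G)$ is a computable rational number.

**Proposition 1 (Approximability).** *Finite-state annihilators have rates arbitrarily close to $\rho(G)$. For rational patterns, $\rho(G)$ can be computed to any prescribed accuracy.*

*Proof.* Let $T_L$ be the least expected time needed to keep $L$ jointly uniform symbols, starting from the initial state $q_0$. This is a constrained Markov decision problem whose states are pairs consisting of a source state and the word kept so far. Hence $T_L$ is the value of a finite linear program in occupation measures, and a stationary rule attains it [8].

Let $H$ be the largest expected hitting time between source states. Run the optimal rule, wait for $q_0$, and repeat. This is a finite-state annihilator using at most $T_L+H$ input symbols per $L$ outputs on average.

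Conversely, any annihilator spends expected time at least $T_L-H$ on each successive block of $L$ outputs. Indeed, a rule started at $q_0$ can sample the configuration of the source and annihilator at the beginning of that block, wait for the sampled source state, and then imitate the annihilator. Thus $|1/\rho(G)-T_L/L|\le H/L$. ∎

**Related work.** If symbols may be recoded, the optimal rate of extracting white noise from a Markov source is its entropy rate divided by $\log k$, as in Elias [3]. Erasure alone leads instead to stopping rules with a prescribed stopping law. Lovász and Winkler [4] solved that problem for a single stop, and Section III is an application of their method. Broman [14] studies the related question of when a particular hidden Markov chain dominates an independent process.

The closest undecidability result that we know is that of Fijalkow, Kiefer and Shirmohammadi [5]. They show that one cannot decide whether a labelled Markov decision process has a strategy producing a given trace distribution. Kiefer [6] proves a related result for total variation distance. We borrow from [5] the idea of reading a random word and then correcting a biased final test, which is possible only when the bias has the right sign.

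Their reduction chooses the controller's moves, the hidden transitions and the target process, and it uses absorbing states. Here the only move is erasure, the target is white noise, and the source is a finite-order Markov chain with no forbidden transitions. Overcoming these restrictions is the work of Section IV.

Section VI uses known methods for nonnegative rank: hyperplane separation [13] and the analysis of rectangles for inner-product gadgets [10]–[12]. The new step there is the reduction from the long-run rate of an annihilator.

## III. Optimal Annihilation at Order One

Let $G$ have order one, with transition matrix $\Pi$, rows $\Pi_x$, and stationary row vector $\wp$. Let $U$ be the uniform row vector on $\Sigma$, and put $Z=(I-\Pi+\mathbf 1\wp)^{-1}$.

**Proposition 2 (Order One).** *The optimal rate satisfies*
$$\frac1{\rho(G)}=1+\frac1k\sum_{x\in\Sigma}c_x,\qquad c_x=\max_{y\in\Sigma}\frac{\big((U-\Pi_x)Z\big)_y}{\wp_y}.$$
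*An annihilator with $k$ states attains it.*

*Proof.* Condition on $X_{\tau_j}=x$, an event of probability $1/k$. Let $n_y$ be the expected number of copies of $y$ erased before $\tau_{j+1}$. We may assume that these numbers are finite. The next kept symbol is uniform, so counting arrivals gives
$$U+n=\Pi_x+n\Pi .$$
The solutions are $n=(\Pi_x-U)Z+c\wp$. Such a vector has coordinate sum $c$, and it is nonnegative exactly when $c\ge c_x$. The conditional mean of $\tau_{j+1}-\tau_j$ is therefore at least $1+c_x$.

For equality, remember the last kept symbol $x$ and take $c=c_x$. Keep each arriving $y$ with probability $1/(1+kn_y)$. The vector $a$ of expected arrivals is the unique solution of $a=\Pi_x+aD\Pi$, where $D=\operatorname{diag}(kn_y/(1+kn_y))$. Hence $a=U+n$. The next kept symbol is uniform given the past, and it takes mean time $1+c_x$ to arrive. ∎

**Example 1.** Suppose that a binary stream changes symbol with probability $a\in[1/2,1)$. Proposition 2 gives $\rho(G)=2a/(4a-1)$, which tends to $2/3$ as $a\to1$. The rate in [1] is $2a(1-a)$, which tends to zero.

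## IV. A Machine Representation of Automaton Scores

**Definition 4 (Scoring Automaton).** A scoring automaton consists of a finite state set $V$, a finite input alphabet $\Gamma$, an initial distribution $\alpha$, stochastic matrices $P_\gamma$ for $\gamma\in\Gamma$, and a column vector $g\in[-1,1]^V$. The *score* of $z=\gamma_1\cdots\gamma_n\in\Gamma^\star$ is
$$f(z)=\alpha P_zg,\qquad P_z=P_{\gamma_1}\cdots P_{\gamma_n}.$$

**Notation 1.** Put $B=V\times\{+,-\}$ and $m=|B|$. On $B$, let $u$ be the uniform row vector and $\mathbf e_y$ the unit row vector at $y$. For a row vector $\beta$ on $V$, let $\beta^+$ be its copy supported on $V\times\{+\}$.

Define $v(q,\pm)=\pm g(q)$. Let $M_\gamma$ act as $P_\gamma$ on $V$ and preserve the sign. Let $M_{\rm start}$ have every row equal to $\alpha^+$.

Call a vector *balanced* if its entries at $(q,+)$ and $(q,-)$ agree for all $q$. Let $\mathcal C$ be the set of vectors of the form
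$$\text{balanced vector}+c\,(\alpha P_z)^+,\qquad c\ge0,\quad z\in\Gamma^\star .$$
Each $M_\gamma$ maps $\mathcal C$ into itself, and the product of the displayed vector with $v$ is $cf(z)$.

### A. Construction of the Pattern

Fix an integer $s\ge3$ with $4(s-2)m\ge|\Gamma|$. The alphabet is $\Sigma=A\sqcup B$. The symbols in $B$ are called *fillers*. The set $A$ consists of $4sm$ *marks*:

- $4m$ *start* marks;
- $4m$ *test* marks;
- $4(s-2)m$ *data* marks, labelled by letters of $\Gamma$ so that every letter is used.

For a start mark $a$, put $M_a=M_{\rm start}$. For a data mark labelled $\gamma$, put $M_a=M_\gamma$. Set
$$k=(4s+1)m,\qquad \theta=\frac1s,\qquad p=\frac mk<\frac\theta4,\qquad \omega=\frac1{4m^2}.$$
Define $r(x)=\mathbf e_x$ for a filler $x$, and $r(x)=u$ for a mark $x$.

The *context* $(x,y)$ consists of the last two symbols, with $y$ the more recent. With probability $\kappa(x,y)$, the next symbol is a uniformly chosen mark. Otherwise it is a filler with the law shown below.

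| Context $(x,y)$ | $\kappa(x,y)$ | Law of the filler |
|---|---|---|
| $y$ is a start or data mark | $\theta$ | $(1-\theta)r(x)M_y+\theta u$ |
| $y$ is a test mark | $1-p\,(1+r(x)v/2)$ | $u$ |
| $y\in B$, and $x$ is a start or data mark | $1-\theta$ | $u$ |
| $x,y\in B$ and $x\ne y$ | $\omega$ | $u$ |
| $y\in B$, and $x=y$ or $x$ is a test mark | $\omega/(m+1)$ | $u$ |

Contexts in the last row are called *neutral*. All transition probabilities are positive, so the table defines a pattern $G_f$ of order two. Its initial context consists of two test marks.

A *round* is a mark followed by its *gap*, the possibly empty word of fillers before the next mark. The initial gap counts as a test round whose mark is not part of the stream. Each mark is uniform on $A$ and independent of everything before it. The *register* of a round is $R=r(x)$, where $x$ is the symbol preceding its mark. We write $R'$ for the register of the next round.

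In white noise, the marks are also independent and uniform. The gaps are independent of the marks and of each other, with law
$$W(w)=(1-p)k^{-|w|},\qquad w\in B^\star .$$

**Lemma 1 (Register Dynamics).** *From a neutral context, $R'$ has conditional mean $u$. Given the stream through a start or data mark $a$, its conditional mean is*
$$u+\lambda(RM_a-u),\tag{2}$$
*where $\lambda$ is a constant satisfying $(1-\theta)^2(1-2\theta)\le\lambda<1$.*

*Proof.* For $y\in B$, let $\ell(x,y)$ be the mean of $R'$ from the context $(x,y)$. Since $\kappa>0$, these vectors are the unique solution of
$$\ell(x,y)=\kappa\,\mathbf e_y+\frac{1-\kappa}{m}\sum_{y'\in B}\ell(y,y'),\qquad\kappa=\kappa(x,y).$$
Put $\eta=\omega/(m+1-\omega)$. We claim that
$$\ell(x,y)=u+\big(\kappa-(1-\kappa)\eta\big)(\mathbf e_y-u).\tag{3}$$
The coefficient in (3) is $0$ when $\kappa=\omega/(m+1)$, and it is $m\eta$ when $\kappa=\omega$. Thus (3) gives
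$$\frac1m\sum_{y'}\ell(y,y')=u+\eta\sum_{y'\ne y}(\mathbf e_{y'}-u)=u-\eta(\mathbf e_y-u).$$
Substitution verifies the equations. This proves (3) and the assertion about neutral contexts.

After a start or data mark, an empty gap gives $R'=u$. Otherwise, apply (3) with $\kappa=1-\theta$ and average over the first filler. This yields (2) with $\lambda=(1-\theta)^2(1-\theta-\theta\eta)$. ∎

### B. Operational Description of the Annihilator

**Lemma 2 (Whitening a Gap).** *Start from a neutral context, or from a context ending in a start or data mark. There is an online rule for the rest of the gap whose output has law $W$. Given any nonempty output, the mean of $R'$ is $u$. If the starting context is neutral, this also holds for the empty output.*

*Proof.* For a context $c$ of either kind and a filler $y$, let $J_y(c)$ be the probability of entering $(y,y)$ at a later time, before the next mark. We first show that
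$$J_y(c)\ge p.\tag{4}$$

From a context in the last two rows of the table, divide the future into consecutive pairs of symbols. As long as no mark has appeared, the next pair is $yy$ with probability at least $(1-\omega)^2/m^2\ge2\omega$. It contains a mark with probability at most $2\omega$. Hence $(y,y)$ is reached first with probability at least $1/2$. After a start or data mark, two fillers follow with probability $(1-\theta)\theta\ge\theta/2$. So $J_y(c)\ge\theta/4>p$ in both cases.

The rule is as follows.

1. At context $c$, choose a target $y\in B$ with probability $1/(kJ_y(c))$. By (4), these probabilities sum to at most one. With the remaining probability, erase the rest of the gap.
2. Erase fillers until the context next becomes $(y,y)$. Keep the symbol that completes this context, and return to Step 1.
3. Stop whenever a mark arrives.

The output begins with a specified word $w$ with probability $k^{-|w|}$. Every kept symbol leaves the source in a neutral context. By Lemma 1 and the strong Markov property, for nonempty $w$,
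$$\mathbb E[R';\ \text{output begins with }w]=k^{-|w|}u .$$
This also holds for empty $w$ when the starting context is neutral. Subtracting the corresponding identities for the $m$ one-symbol extensions of $w$ proves the lemma. ∎

Let $\varphi$ be the total frequency of marks. Each mark has frequency $\varphi/|A|$. By (4), each filler has frequency at least $\varphi(1-\theta)p$. This exceeds $\varphi/|A|$, because
$$(1-\theta)p|A|=(1-\theta)(1-p)m\ge\tfrac23\cdot\tfrac{12}{13}\cdot2>1 .$$
The marks are therefore the rarest symbols, and
$$\rho_0(G_f)=\varphi/(1-p).\tag{5}$$

**Definition 5 (Trial).** A *trial with word $z$* is a sequence of consecutive marks consisting of a start mark, data marks spelling $z$, and a test mark. It is *open* if the gap after its test mark is nonempty. Let $\pi_z>0$ be the probability that $|z|+2$ independent uniform marks form such a trial.

In white noise, a trial is open with probability $p$. In $G_f$, iterating (2) shows that the mean register at its test mark is a balanced vector plus $\lambda^{|z|+1}(\alpha P_z)^+$. The trial is therefore open with probability
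$$p\left(1+\tfrac12\lambda^{|z|+1}f(z)\right).\tag{6}$$

**Lemma 3 (Effect of Erasures).** *Erasing a filler cannot create an open trial. Erasing a mark destroys at most one open trial and creates at most one, counted over all words $z$ together.*

*Proof.* The first assertion is clear. Distinct trials have no mark in common. A destroyed open trial must contain the erased mark. A newly created open trial either straddles the erased mark or has its test mark immediately before it. In both cases it contains the preceding mark. ∎

**Proposition 3 (Representation).** *If $f(z)\ge0$ for every $z$, then some annihilator for $G_f$ has rate $\rho_0(G_f)$. If $f(z)<0$ for some $z$, then $\bar\rho(G_f)<\rho_0(G_f)$.*

*Proof.* **(Nonnegative scores.)** The annihilator keeps every mark. It also maintains the conditional mean $\mu$ of the current register, given its output in all earlier rounds. Conditioning on the current mark does not change this mean. We show inductively that $\mu\in\mathcal C$, starting from $\mu=u$.

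After a start or data mark $a$, apply Lemma 2. The output gap has law $W$, whatever the past. If it is nonempty, the next value of $\mu$ is $u$. If it is empty, (2) shows that the next value is
$$\frac{u+\lambda(\mu M_a-u)-pu}{1-p}\in\mathcal C.\tag{7}$$

After a test mark, we have $\mu v\ge0$, since $\mu\in\mathcal C$ and $f\ge0$. If the gap is nonempty, keep its first filler with probability $1/(1+\mu v/2)$. If that filler is kept, apply Lemma 2 from the resulting neutral context. Otherwise erase the whole gap.

Given the earlier output, the first filler is kept and equals any specified $y$ with probability
$$\frac{p(1+\mu v/2)}{m}\cdot\frac1{1+\mu v/2}=\frac1k .$$
So the output gap again has law $W$. The next value of $\mu$ is $u$ in every case: an empty input gap gives $R'=u$, and a nonempty one begins in a neutral context.

Thus each output gap has law $W$ and each mark is uniform, conditionally on the preceding output. The output is white noise. Since all marks are kept, (5) gives $\tau_L/L\to1/\rho_0$ almost surely. The time $\tau_L$ is at most the time of the $L$th mark, whose second moment is $O(L^2)$. Hence the convergence also holds in mean.

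**(A negative score.)** Suppose that $f(z)<0$, and put $\Delta=-\lambda^{|z|+1}f(z)/2>0$. Take any selection allowed by Definition 3. Up to time $\tau_L$, let $N$ be the number of input marks and $N'$ the number kept. Almost surely,
$$L/\tau_L=\rho_0\,N'/N+o(1).\tag{8}$$

By (6) and the ergodic theorem, the input contains $\pi_zp(1-\Delta)N+o(N)$ open trials with word $z$. By normality, the output contains at least $\pi_zpN'-o(N)$. Lemma 3 gives
$$\pi_zpN'\le\pi_zp(1-\Delta)N+(N-N')+o(N).$$
It follows that $\limsup N'/N\le1-\pi_zp\Delta/2$. By (8) and Fatou's lemma,
$$\bar\rho(G_f)\le(1-\pi_zp\Delta/2)\,\rho_0(G_f).\qquad∎$$

## V. Undecidability of Optimal Performance

We use the following theorem of Rote [7, Theorem 2(b), with cutpoint $1/2$]. There are five fixed rational stochastic $6\times6$ matrices $P_\gamma$ and a fixed rational initial distribution $\alpha$ for which the following problem is undecidable: given a rational vector $o\in[0,1]^6$, is there a word $z$ with $\alpha P_zo>1/2$?

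Taking $g=\frac12\mathbf 1-o$, it is undecidable whether all scores are nonnegative when $|V|=6$ and $|\Gamma|=5$.

### A. Patterns of Order Two

**Proposition 4 (Main Result).** *For patterns of order two over 156 symbols with positive rational probabilities, it is undecidable whether $\rho(G)=\rho_0(G)$. It is also undecidable whether $\bar\rho(G)=\rho_0(G)$.*

*Proof.* Apply Section IV with $m=12$ and $s=3$, so that $k=156$. The pattern $G_f$ is rational and computable from $g$. By (1) and Proposition 3, each equality holds exactly when all scores are nonnegative. ∎

A direct example also excludes any formula like that of Proposition 2.

**Corollary 1 (No Elementary Formula).** *For order-two patterns over 104 symbols, $\rho(G)$ is not given by any finite expression in the transition probabilities built from real constants, arithmetic operations, real $\exp$ and $\log$, and finite maxima and minima.*

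*Proof.* Let $\Gamma$ have one letter. Let the state consist of two bits $c_1,c_2$, both initially one. At each step, each bit is independently set to zero with probability $1/2$. For $t\in[0,1]$, put
$$g(c_1,c_2)=(t-c_1)(t-c_2)-c_1c_2/16 .$$
The word of length $j$ has score $(t-2^{-j})^2-4^{-j}/16$.

With $s=3$, we obtain patterns over 104 symbols whose probabilities are polynomials in $t$. By Proposition 3, the set of $t$ with $\rho<\rho_0$ is
$$[0,1]\cap\bigcup_{j\ge0}\left(\tfrac34\,2^{-j},\ \tfrac54\,2^{-j}\right).$$
This set has infinitely many components. The function $\rho_0$ is semialgebraic, so a formula for $\rho$ would make the set definable in the real exponential field. Every subset of the line definable in that field is a finite union of points and intervals [9]. ∎

### B. Binary Patterns

Small alphabets do not remove the obstruction.

**Proposition 5 (Binary Patterns).** *Both problems in Proposition 4 are undecidable for binary patterns of order 32 with positive rational probabilities.*

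*Proof.* **(Construction.)** Use Notation 1, and identify $B$ with $\{1,\dots,m\}$. The stream alternates between nonempty *blocks* of ones and nonempty *gaps* of zeros. Each block has length $j$ with probability $2^{-j}$, independently of the past.

A block of length one is a test block. The lengths $2,\dots,|\Gamma|+1$ give data blocks, one length for each letter. Longer blocks are start blocks. Each start or data block has its matrix $M$ from Notation 1.

The register $R$ of a block is $\mathbf e_j$ if the preceding gap has length $j\le m$ and itself follows a non-test block. Otherwise $R=u$. Gap lengths have the following laws, where $i\ge1$.

- After a start or data block, length $j\le m$ has probability $(RM+u)_j/4$, and length $m+i$ has probability $2^{-i-1}$.
- After a test block, length $1$ has probability $\frac12-\frac14Rv$, and length $1+i$ has probability $(\frac12+\frac14Rv)2^{-i}$.

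Both symbols always have positive conditional probability. These probabilities equal $1/2$ within a block, and also once a gap exceeds length $m$. In the remaining cases they are determined by the current gap, the type of the preceding block and, for a test or data block, its register. Reading these requires at most
$$m+(|\Gamma|+1)+m+2=32$$
symbols when $m=12$ and $|\Gamma|=5$. So the pattern has order 32. We start it in the all-ones state.

The mean block length is $2$. The mean gap length is at least $\frac34\cdot\frac52+\frac14\cdot\frac32>2$. Hence one is the rarer symbol. Equation (2) holds with $\lambda=1/4$.

**(Nonnegative scores.)** Keep all ones, and let $\mu$ again be the conditional mean of the register given the earlier output.

After a start or data block, erase the zeros in positions $2,\dots,m$ of the gap. The output gap has length $j$ with probability $2^{-j}$. The next value of $\mu$ is $(\mu M+u)/2$ if this length is one, and $u$ otherwise. Thus $\mu$ stays in $\mathcal C$.

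After a test block, keep the first zero. With probability $1/(1+\mu v/2)$, keep the rest of the gap, and otherwise erase it. The output length again has law $2^{-j}$, and the next register is $u$. The output is white noise, and its rate is $\rho_0$ as in Proposition 3.

**(A negative score.)** Suppose that $f(z)<0$. Define trials and $\pi_z$ using blocks in place of marks. Call a trial open if its last gap has length at least two. Open trials with word $z$ have frequency $\pi_z/2$ per block in white noise. In the source, their frequency is $\pi_z(1-\Delta)/2$, where $\Delta=-4^{-|z|-1}f(z)/2>0$.

For a selection allowed by Definition 3, let $N$ and $N'$ count the input ones and the kept ones up to $\tau_L$. Let $K$ count the input gaps that are erased entirely. The input has $N/2+o(N)$ gaps and the output has $N'/2+o(N)$. Therefore
$$K\le(N-N')/2+o(N).$$

Identify an open trial with the substring running from the last $|\Gamma|+2$ ones of its start block through the second zero of its last gap. These substrings are disjoint, so erasing one symbol increases their number by at most one. Shortening a gap without removing it does not increase their number. Consequently,
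$$\tfrac14\pi_zN'\le\tfrac14\pi_z(1-\Delta)N+\tfrac32(N-N')+o(N).$$
This bounds $\limsup N'/N$ by a constant smaller than one. Equation (8) holds here too, so $\bar\rho<\rho_0$. Rote's theorem completes the proof. ∎

## VI. Asymptotic Memory Complexity

Proposition 1 shows that finite memory always suffices to approach $\rho(G)$. We now show that the memory can be very large, even for a constant relative loss.

**Proposition 6 (Memory Lower Bound).** *There are absolute constants $c>0$ and $t_0$ with the following property. For all integers $t\ge t_0$ and $b\ge4\log_2t$, there is an order-two pattern $G$ over $k$ symbols, with $2^b\le k\le2^{4b}$, such that:*

1. *Every finite-state annihilator of rate at least $(1-ct^{-4})\rho(G)$ has at least $k^{\sqrt t/500}$ states.*
2. *Some annihilator with $k^{O(t)}$ states has rate exactly $\rho(G)$.*

Let $\Gamma=\{0,1\}^b$. In this section, $x$ and $y$ range over $\Gamma^t$, and expectations over them are uniform unless stated otherwise. Put
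$$\chi_i=(-1)^{\langle x_i,y_i\rangle},\qquad F(x,y)=\frac1t\Big(\sum_{i=1}^t\chi_i\Big)^2,\qquad\psi=\min(F,15)-2 .$$
Thus $-2\le\psi\le13$. The next lemma uses the density-restoring partition of [11], which builds on [10].

**Lemma 4 (Separation from Rectangles).** *Let $t$ be sufficiently large, let $b\ge4\log_2t$, and put $\Lambda=b\sqrt t/100$. Then $\mathbb E[F\psi]\ge1/2$. Moreover, for all functions $h,h':\Gamma^t\to[0,1]$,*
$$\mathbb E[h(x)h'(y)\psi(x,y)]\le13\cdot2^{-\Lambda}.$$

*Proof.* The signs $\chi_i$ are independent with mean $2^{-b}\le t^{-4}$. As $t\to\infty$, uniformly in $b$, we have $\mathbb EF\to1$, and $F$ converges in law to the square of a standard normal variable $\mathcal N$. For $a\ge0$ we have $a\min(a,15)\ge a^2-a^3/60$. Therefore
$$\liminf\mathbb E[F\psi]\ge\mathbb E\mathcal N^4-\mathbb E\mathcal N^6/60-2=3/4 .$$

For the second assertion, averaging over level sets reduces the problem to indicators of sets $\mathcal X,\mathcal Y\subseteq\Gamma^t$. The bound is immediate if either set has density below $2^{-\Lambda}$. Otherwise we show that $\psi$ has negative mean on $\mathcal X\times\mathcal Y$.

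Remove pieces from $\mathcal X$ as long as the remainder $\mathcal X'$ contains more than one percent of $\mathcal X$. At each step, choose a maximal set $I\subseteq\{1,\dots,t\}$ for which some value of $x_I$ has probability at least $2^{-3b|I|/4}$ in $\mathcal X'$. The empty set qualifies, so such an $I$ exists. Remove the piece of $\mathcal X'$ having that value.

The density of this piece lies between $2^{-\Lambda-7-3b|I|/4}$ and $2^{-b|I|}$. Hence $|I|\le4(\Lambda+7)/b$. By maximality, for distinct $i,j\notin I$, every value of $(x_i,x_j)$ has probability less than $2^{-3b/2}$ within the piece. Partition $\mathcal Y$ in the same way, writing $I'$ for its fixed sets.

Consider the uniform law on a product of two pieces, and take distinct $i,j\notin I\cup I'$. The probability vectors of $(x_i,x_j)$ and $(y_i,y_j)$ have Euclidean norms at most $2^{-3b/4}$. The matrix of $\chi_i\chi_j$ is a Hadamard matrix with operator norm $2^b$. So
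$$|\mathbb E\chi_i\chi_j|\le2^{-b/2}\le t^{-2}.$$
On this product, Minkowski's inequality gives
$$\sqrt{t\,\mathbb EF}\le|I|+|I'|+\sqrt{t+1}\le0.08\sqrt t+56/b+\sqrt{t+1}.$$
Thus $\mathbb EF\le1.5$ there for large $t$. The products of pieces cover at least 98 percent of $\mathcal X\times\mathcal Y$. The mean of $\psi$ on that rectangle is therefore at most $1.5+0.3-2<0$. ∎

*Proof of Proposition 6.* **(The pattern.)** Let $f(xy)=F(x,y)/t$ on words of length $2t$, and let $f=0$ on all other words.

A scoring automaton for $f$ chooses $(i,j)$ uniformly from $\{1,\dots,t\}^2$. It stores $x_i$ and $x_j$, accumulates the sign $\chi_i\chi_j$, and counts the input length up to $2t+1$. Its score is that sign at length $2t$, and zero at other lengths. It uses $2t^2(2t+2)4^b$ states.

Construct $G=G_f$ with $s=t$. Since $2^b$ divides $m$, we can give every label the same number of data marks. For large $t$, we have $2^b\le k\le2^{4b}$. Since $f\ge0$, Proposition 3 gives $\rho(G)=\rho_0(G)$.

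The annihilator in that proof needs $\mu$ only through $\mu v$. By (7), this number is determined by the last $2t+1$ marks and by which of their output gaps were empty. The rule of Lemma 2 needs only the context and the current target. This proves Statement 2.

For Statement 1, put
$$\pi=\sum_{|z|=2t}\pi_z=\theta^2(1-2\theta)^{2t}=\Theta(t^{-2}),\qquad \Delta=\tfrac12p\lambda^{2t+1}=\Theta(t^{-1}).$$
The numbers $\pi_z$ with $|z|=2t$ are all equal. By (6), a trial with such a word is open with probability $p+\Delta f(z)$.

**(A high rate determines the erasures.)** Take an $S$-state annihilator with rate at least $(1-\varepsilon)\rho_0$. The source and annihilator together form a finite Markov chain. The same is true after adding a finite-state monitor for trials. Hence the long-run frequencies below exist almost surely, although they may be random.

Let $\xi$ be the long-run fraction of marks erased. By (8), $L/\tau_L\to(1-\xi)\rho_0$. Fatou's lemma and Jensen's inequality bound the rate by $(1-\mathbb E\xi)\rho_0$. So $\mathbb E\xi\le\varepsilon$.

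Call an input trial *wasted* if it is open and its last gap is erased entirely. Let $\nu_z$ be the number of wasted trials with word $z$ per input mark, in the long run.

Perform the filler erasures first. Open trials with word $z$ then have frequency $\pi_z(p+\Delta f(z))-\nu_z$ per input mark. After the mark erasures, the stream is white, so this frequency becomes $\pi_zp(1-\xi)$. By Lemma 3, the absolute changes sum to at most $2\xi$. Therefore
$$\sum_{|z|=2t}|\pi_z\Delta f(z)-\nu_z|\le3\xi .$$
Define $\widetilde F(x,y)=t\,\mathbb E\nu_{xy}/(\Delta\pi_{xy})$. Taking expectations gives
$$\mathbb E_{x,y}|F-\widetilde F|\le\frac{3t\varepsilon}{\pi\Delta}=O(t^4\varepsilon).\tag{9}$$
Choose $c$ so that this is at most $1/60$ when $\varepsilon=ct^{-4}$.

**(Small memory factors the erasures.)** Cut a trial just before the first mark of $y$. Let $\zeta$ consist of the preceding source symbol and the annihilator's state at that point. It has at most $kS$ values.

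Given $\zeta$, the evolution from this mark onward is independent of the earlier history. Its law does not depend on the position of the trial. The marks still to come are also independent of $\zeta$.

Let $h'_\zeta(y)$ be the probability that the trial is wasted, given $\zeta$ and given that the remaining marks spell $y$ followed by a test mark. Let $h_\zeta(x)$ be the probability of $\zeta$, given that the trial begins with a start mark followed by $x$, averaged over starting positions. Pass to a subsequence along which these finitely many averages converge. Bounded convergence gives
$$\widetilde F(x,y)=\frac t\Delta\sum_\zeta h_\zeta(x)h'_\zeta(y),\qquad 0\le h_\zeta,h'_\zeta\le1 .$$

Combining (9) with Lemma 4,
$$\frac14<\frac12-\frac{13}{60}\le\mathbb E[\widetilde F\psi]\le\frac t\Delta\cdot kS\cdot13\cdot2^{-\Lambda}.$$
Now $t/\Delta=O(t^2)$, $t^4\le k$, and $2^\Lambda\ge k^{\sqrt t/400}$. Hence $S\ge k^{\sqrt t/500}$ for sufficiently large $t$. ∎

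**Remark 1.** Fixing $t$ and letting $b$ grow gives $k^{\Omega(\varepsilon^{-1/8})}$ states for a fixed relative loss $\varepsilon$. Taking $t=\lfloor2^{b/4}\rfloor$ gives $2^{k^{\Omega(1)}}$ states for relative loss $c/k$. The patterns themselves have only $k^2$ states.

## VII. Intuitive Interpretation

At order one, the last kept symbol reveals the state of the source. Every output symbol therefore starts a separate stopping problem, and Proposition 2 solves these problems one at a time.

At order two, the state may include an erased symbol. A sequence of erased fillers can then carry a computation that is invisible in the output. The annihilator sees every step of this computation. Whiteness, however, is a condition on probabilities given the output alone, so it involves the average over all erased computations.

The marks are the rarest symbols and must be kept if the bound $\rho_0$ is to be reached. At a test mark, erasure can remove a surplus of nonempty gaps but cannot repair a deficit. Feasibility therefore tests the sign of every automaton score, which gives undecidability. When the scores are nonnegative, the annihilator must remove almost exactly the surplus. Its own probabilities then form an approximate nonnegative factorization of the scores, which gives the memory bound.

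## VIII. Summary, Conclusions & Future Work

The retention rate of [1] can be improved by an unbounded factor, and at Markov order one the best improvement is explicit and needs little memory. At order two, the optimal rate has no elementary formula, and comparing it exactly with the rarest-symbol bound is undecidable. Approaching it within a fixed relative loss can require a number of states whose polynomial degree grows without bound as the loss decreases.

The undecidability concerns exact comparison, since Proposition 1 gives arbitrarily accurate approximations. The memory bound concerns relative loss and growing alphabets.

Three questions remain. What are the smallest alphabets and orders at which undecidability occurs? Does a comparable memory bound hold for binary PFSA? Is exact comparison decidable at order one when lookahead is allowed?

## References

[1] I. Chattopadhyay, Y. Wen and A. Ray, "Pattern classification in symbolic streams via semantic annihilation of information," arXiv:1008.3667, 2010.

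[2] I. Chattopadhyay and H. Lipson, "Data smashing," arXiv:1401.0742, 2014.

[3] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[4] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," *Proc. STOC*, 1995.

[5] N. Fijalkow, S. Kiefer and M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," arXiv:1510.09102.

[6] S. Kiefer, "On computing the total variation distance of hidden Markov models," arXiv:1804.06170, 2018.

[7] G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv:2412.05198, 2024.

[8] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[9] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

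[10] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[11] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[12] P. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *Proc. STOC*, 2017.

[13] T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM*, vol. 64, 2017.

[14] E. I. Broman, "Stochastic domination for a hidden Markov chain with applications to the contact process in a randomly evolving environment," arXiv:0711.3597, 2007.
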